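\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tm}[1]{\mu^\star_{#1}}
\newcommand{\hJ}{{\hat J}}

\title{A Short Analysis of Streaming $k$-means for Mixtures of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the error bound of Raghunathan, Krishnaswamy and Jain for one-pass Lloyd's algorithm on a mixture of $k$ spherical Gaussians with separation $\Omega((k\log k)^{1/4}\sigma)$. We compare each update with the one that the true label of the sample would dictate. The error then obeys a linear recursion with a small drift, and two lemmas replace the fifteen of the original update analysis. Each of the three terms of the bound improves. We also give a complete proof for the initialization, with no assumption on the eigengap or on the size of the means.

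The printed theorem needs corrections, all concerning the initialization: the expectation must be conditional on its success, and two of its size parameters must be increased. We justify each correction by a counterexample. We also recover the unconditional bound, under the original hypotheses, by repeating the initialization.
\end{abstract}

\section{Introduction}
When a dataset is too large to store, a natural way to cluster it is to keep $k$ centers and move the nearest one a little toward each arriving point. This is the \emph{streaming $k$-means} algorithm. Raghunathan, Krishnaswamy and Jain~\cite{RKJ} analyzed it for a uniform mixture of Gaussians $\mathcal N(\tm i,\sigma^2I)$ in $\R^d$ whose means are at least $C\sigma$ apart. Their algorithm spends $N_0$ samples on initialization and $N$ on updates. Their main theorem states that if $N_0,N=\Omega(k^3d^3\log d)$ and $C=\Omega((k\log k)^{1/4})$, then the final centers satisfy
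\begin{equation}\label{eq:rkj}
\E\sum_i\|\mu_i^N-\tm i\|^2\le \frac{\max_i\|\tm i\|^2}{N^{\Omega(1)}}
+O(k^3)\Big(\sigma^2\frac{d\log N}{N}+e^{-C^2/8}(C^2+k)\sigma^2\Big).
\end{equation}

\medskip\noindent{\bf Our Results.}
For the same updates, step size and separation, we prove the sharper bound
\[
\frac{\max_i\|\tm i\|^2}{N^2}+3k^2\sigma^2\frac{d\log 3N}{N}+e^{-C^2/8}\sigma^2 .
\]
As in the argument of~\cite{RKJ}, the expectation is conditional on a successful initialization, an event of probability $1-1/\mathrm{poly}(k)$. We also give the initializer longer PCA blocks and more seed points. Thus we do not prove \eqref{eq:rkj} for the pseudocode exactly as printed; Appendix~\ref{app} shows that this literal statement is false. Corollary~\ref{cor} gives \eqref{eq:rkj} with no conditioning, in one pass and with no extra samples.

\medskip\noindent{\bf Technical Challenges.}
Most of the original proof is spent on two difficulties. The first is the exponent $C^2/8$. It is obtained there from a sharp bound on the probability of misassigning a sample. That bound holds only very near the true means, which forces a case analysis. We observe that the squared error involves essentially the \emph{square} of this probability, so one crude bound suffices throughout.

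The second is to keep the centers near the true means. The original proof tracks the distance of each center from its mean, derives tail bounds for its increments, and starts a new supermartingale at each excursion. We track the error \emph{vector}, whose recursion is linear and can be solved explicitly. Its increments need no separate study, because the step toward a sample from the nearest center is never longer than the step from the correct center.

\medskip\noindent{\bf Related Work.}
The closest work is~\cite{RKJ}, and we know of no other proof of its theorem. We keep its two-phase plan, its radii $C\sigma/20$ and $C\sigma/10$, and its ideas of bounding misassignment by a Gaussian tail and of projecting onto the span of the centers. We use none of its lemmas. Tang and Monteleoni~\cite{TM} give rates for stochastic $k$-means on a finite dataset, and Dasgupta, Mahajan and So~\cite{DMS} prove asymptotic convergence to stationary points. Comparison with the true labels is familiar from offline analyses such as~\cite{LZ}. Solving a linear recursion with martingale noise is standard in stochastic approximation~\cite{PJ}.

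The initializer combines the block power method~\cite{MCJ,HP} with the spectral clustering scheme of Vempala and Wang~\cite{VW}. For the PCA step, \cite{RKJ} refers to the argument of~\cite{HP}, whose guarantee depends on an eigengap that separation does not provide. Gap-free analyses of related methods appear in~\cite{BDWY,AL,EN}. We argue directly, using the classical monotonicity of Rayleigh quotients and treating the Gaussian start as Halko, Martinsson and Tropp do~\cite{HMT}.

\medskip\noindent{\bf Paper Outline.}
Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:algo} states the algorithm and the results. Section~\ref{sec:update} analyzes the updates and Section~\ref{sec:init} the initialization. The appendix contains only the counterexamples.

\section{Setup and Notation}\label{sec:setup}
The samples are independent copies of $x=\tm J+z$, where the label $J$ is uniform on $\{1,\dots,k\}$ and $z\sim\mathcal N(0,\sigma^2I_d)$ is independent of $J$. We take $2\le k\le d$, as the initializer of~\cite{RKJ} requires a $d\times k$ orthonormal matrix. Section~\ref{sec:update} does not use $k\le d$.

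\medskip\noindent{\bf Center Separation.}
Let $C=\min_{i\ne j}\|\tm i-\tm j\|/\sigma$ and $D=\max_i\|\tm i\|$, so that $C\sigma\le 2D$. The algorithm commutes with scaling, so we set $\sigma=1$ in Sections~\ref{sec:update} and~\ref{sec:init}.

\medskip\noindent{\bf Constants and Tools.}
Fix any $a\ge2$; the initialization will fail with probability at most $k^{-a}$. Throughout, $K$ is a sufficiently large constant depending only on $a$. Constants in $O(\cdot)$ may depend on $a$ but not on $K$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|X\|_p=(\E\|X\|^p)^{1/p}$. Besides scalar Gaussian and binomial tail bounds, we use three standard inequalities.

\begin{fact}[Burkholder's inequality~\cite{Bur}, followed by Minkowski's]\label{f:burk}
For $p\ge2$, martingale differences $X_s$ in a Euclidean space satisfy $\|\sum_sX_s\|_p\le(p-1)(\sum_s\|X_s\|_p^2)^{1/2}$.
\end{fact}

\begin{fact}[{\cite[Theorem 4.6.1]{Ver}}]\label{f:cov}
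Let $y_1,\dots,y_B$ be independent copies of $y\in\R^d$, where $\E yy^\top=I$ and $\E\exp(\langle v,y\rangle^2/\kappa^2)\le2$ for all unit $v$. If $s>0$ and $B\ge d+s$, then $\|\frac1B\sum_ty_ty_t^\top-I\|=O(\kappa^2\sqrt{(d+s)/B})$ with probability at least $1-2e^{-s}$.
\end{fact}
\noindent The reference also assumes $\E y=0$, which is arranged by multiplying $y$ by an independent random sign.

\begin{fact}[{\cite[Lemma 1]{LM}}]\label{f:chi}
If $g\sim\mathcal N(0,I_k)$ and $s>0$, then $\big|\|g\|^2-k\big|\le2(\sqrt{ks}+s)$ with probability at least $1-2e^{-s}$.
\end{fact}

\section{Algorithm and Main Result}\label{sec:algo}
Algorithm~\ref{alg:stream} is that of~\cite{RKJ}. Algorithm~\ref{alg:init} is their initializer with new values of the seed count $m$ and the block length $B$; the printed values are $k\log k$ and $\Theta(d\log d)$. We read their ``nearest neighbor graph'' as single linkage.

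\begin{algorithm}[ht]
\caption{{\sf StreamKmeans}$(N,N_0)$}\label{alg:stream}
\begin{algorithmic}[1]
\STATE Set $\eta=3k\log(3N)/N$ and $(\mu_1,\dots,\mu_k)\leftarrow{\sf InitAlg}(N_0)$.
\FOR{each of the next $N$ samples $x$}
\STATE Let $\hJ$ be the index of the center nearest to $x$ (the least such index in a tie).
\STATE $\mu_\hJ\leftarrow(1-\eta)\mu_\hJ+\eta x$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{{\sf InitAlg}$(N_0)$}\label{alg:init}
\begin{algorithmic}[1]
\STATE Set $m=\lceil Kk^{3/2}\rceil$, $L=\lceil\sqrt k\log d\rceil$ and $B=\lfloor(N_0-m)/L\rfloor$.
\STATE $U\leftarrow QR(G)$, where $G\in\R^{d\times k}$ has independent $\mathcal N(0,1)$ entries.
\FOR{$\ell=1$ to $L$}
\STATE $U\leftarrow QR(S_\ell U)$, where $S_\ell$ is the average of $xx^\top$ over the next $B$ samples.
\ENDFOR
\STATE Map the last $m$ of the $N_0$ samples (the \emph{seeds}) to $\R^k$ by $U^\top$.
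\STATE Join pairs of them in order of increasing distance until $k$ components remain.
\STATE Return $U\nu_1,\dots,U\nu_k$, where $\nu_i$ is the average of the $i$-th component.
\end{algorithmic}
\end{algorithm}

We write $\mu^t=(\mu_1^t,\dots,\mu_k^t)$ for the centers after $t$ updates.

\begin{theorem}\label{thm:main}
Let $N_0,N\ge Kk^3d^3$ and $C\ge K(k\log k)^{1/4}$. With probability at least $1-k^{-a}$, the initial centers $\mu^0$ can be numbered so that
\begin{equation}\label{eq:main}
\E\Big[\sum_i\|\mu_i^N-\tm i\|^2\,\Big|\,\mu^0\Big]\le
\underbrace{\frac{D^2}{N^2}}_{\rm bias}
+\underbrace{3k^2\sigma^2\frac{d\log3N}{N}}_{\rm variance}
+\underbrace{e^{-C^2/8}\sigma^2}_{\rm misassignment}.
\end{equation}
\end{theorem}

\noindent{\bf Analysis Overview.}
The updates use fresh samples, and $(k\log k)^{1/4}\ge\sqrt{\log k}$. So Theorem~\ref{thm:main} is immediate from the next two results.

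\begin{theorem}[Streaming Update]\label{thm:update}
Let $N\ge Kk^3d^3$ and $C\ge K\sqrt{\log k}$. Then \eqref{eq:main} holds for any fixed initial centers with $\max_i\|\mu_i^0-\tm i\|\le C\sigma/20$.
\end{theorem}

\begin{theorem}[Initialization]\label{thm:init}
Let $N_0\ge Kk^3d^3$ and $C\ge K(k\log k)^{1/4}$. With probability at least $1-k^{-a}$, the output of {\sf InitAlg} can be numbered so that $\max_i\|\mu_i^0-\tm i\|\le C\sigma/60$.
\end{theorem}

\section{Streaming Update Analysis}\label{sec:update}
Stack the errors $e_i=\mu_i-\tm i$ into one vector $\mathbf e\in\R^{dk}$. For a fresh sample $x=\tm J+z$, let $h_i\in\R^{dk}$ have $x-\mu_i$ in block $i$ and zeros elsewhere. The algorithm performs $\mathbf e\leftarrow\mathbf e+\eta h_\hJ$, whereas the true label would dictate $h_J$. Since $J$ is uniform and $\mu_\hJ$ is the nearest center,
\begin{equation}\label{eq:key}
\E h_J=-\mathbf e/k,\qquad \|h_\hJ\|\le\|h_J\|=\|z-e_J\| .
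\end{equation}
We use this comparison until a center leaves the ball around its mean.

\begin{definition}
Let $\tau$ be the first time $t$ with $\max_i\|e_i^t\|>C/10$, and $\tau=\infty$ if there is none.
\end{definition}

Since $k^2d\le N^{2/3}$, we have $\eta kd\le3N^{-1/3}\log3N=O(N^{-1/4})$. In particular $\eta\le1/2$.

\subsection{Error Reduction in a Single Iteration}

\begin{lemma}\label{lem:drift}
For fixed centers with $\max_i\|e_i\|\le C/10$, we have $\E h_\hJ=-\mathbf e/k+b$, where
\[
\|b\|\le\beta:=e^{-C^2/16}/(2k).
\]
\end{lemma}

This lemma gives the theorem, together with the bound $\Pr[\tau\le N]\le N^{-8}$ of Lemma~\ref{lem:stay} below.

\begin{proof}[Proof of Theorem~\ref{thm:update}]
For centers as in Lemma~\ref{lem:drift}, that lemma and \eqref{eq:key} give
\begin{align*}
\E\|\mathbf e+\eta h_\hJ\|^2
&\le(1-2\eta/k)\|\mathbf e\|^2+2\eta\beta\|\mathbf e\|+\eta^2\big(d+\|\mathbf e\|^2/k\big)\\
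&\le(1-\eta/k)\|\mathbf e\|^2+\eta^2d+2k\eta\beta^2,
\end{align*}
where we used $2\beta\|\mathbf e\|\le\|\mathbf e\|^2/(2k)+2k\beta^2$ and $\eta\le1/2$. Put $E_t=\E[\|\mathbf e^t\|^2\one_{\tau>t}]$. Since $\one_{\tau>t+1}\le\one_{\tau>t}$, we get $E_{t+1}\le(1-\eta/k)E_t+\eta^2d+2k\eta\beta^2$. Also $E_0\le kD^2$ and $(1-\eta/k)^N\le(3N)^{-3}$. Hence
\[
E_N\le\frac{kD^2}{(3N)^3}+\eta kd+2k^2\beta^2\le\frac{D^2}{2N^2}+\frac{3k^2d\log3N}{N}+e^{-C^2/8}.
\]

It remains to bound the contribution of the event $\tau\le N$. Let $Z$ be the largest of the $N$ noise norms $\|z\|$, so that $\E Z^4\le3Nd^2$. Each center is a convex combination of its initial value and of samples, so its norm is at most $2D+Z$. Thus $\|\mathbf e^N\|^2\le k(3D+Z)^2$. For any event $\mathcal B$ of probability at most $N^{-8}$, Cauchy--Schwarz gives
\begin{equation}\label{eq:crude}
\E[k(3D+Z)^2\one_{\mathcal B}]=O\big(k(D^2+d\sqrt N)N^{-4}\big)=O(D^2N^{-3})\le\frac{D^2}{2N^2},
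\end{equation}
because $D\ge1$, $kd\le\sqrt N$ and $N\ge K$. Take $\mathcal B=\{\tau\le N\}$ and add the two bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $i\ne j$. Any point $y$ with $\|y-\mu_i\|\le\|y-\mu_j\|$ satisfies
\[
C\le\|\tm i-y\|+\|y-\tm j\|\le C/10+\|y-\mu_j\|+\|y-\tm j\|\le C/5+2\|y-\tm j\| .
\]
These points therefore form a half-space at distance at least $2C/5$ from $\tm j$. The Gaussian tail bound and a union bound over $i$ give $\Pr[\hJ\ne J]\le ke^{-0.08C^2}$.

By \eqref{eq:key}, $b=\E[(h_\hJ-h_J)\one_{\hJ\ne J}]$. Let $P$ be the orthogonal projection onto the span of the $2k$ vectors $\mu_i,\tm i$. The center nearest to $x$ is the one nearest to $Px=\tm J+Pz$, and $x-Px$ is centered and independent of $(J,Pz)$. So replacing $x$ by $Px$ leaves $b$ unchanged, and after this replacement $\|h_\hJ\|\le\|h_J\|\le\|Pz\|+C/10$. H\"older's inequality gives
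\[
\|b\|\le2\big(\|Pz\|_8+C/10\big)\Pr[\hJ\ne J]^{7/8}=O(\sqrt k+C)\,k\,e^{-0.07C^2}.
\]
This is at most $\beta$, since $0.07>1/16$ and $C\ge K\sqrt{\log k}$.
\end{proof}

\subsection{Ensuring Proximity Via a Linear Recursion}

\begin{lemma}\label{lem:stay}
Under the hypotheses of Theorem~\ref{thm:update}, $\Pr[\tau\le N]\le N^{-8}$.
\end{lemma}

\begin{proof}
Let $h^s$ be the vector $h_\hJ$ of update $s$, and let $\E_{s-1}$ denote expectation given the earlier samples. Those samples determine the event $\tau\ge s$, so $\xi_s=\one_{\tau\ge s}(h^s-\E_{s-1}h^s)$ is a martingale difference sequence. Put $\rho=1-\eta/k$. For $s\le\tau$, Lemma~\ref{lem:drift} says that $\mathbf e^s=\rho\,\mathbf e^{s-1}+\eta b_s+\eta\xi_s$ with $\|b_s\|\le\beta$. So for $t\le\tau$,
\[
\mathbf e^t=\rho^t\mathbf e^0+\eta\sum_{s\le t}\rho^{t-s}b_s+W_t,
\qquad W_t:=\eta\sum_{s\le t}\rho^{t-s}\xi_s .
\]
Each block of the first term has norm at most $C/20$, and the second term has norm at most $k\beta\le C/40$. Hence $\tau\le N$ forces $\|W_t\|>C/40$ for some $t\le N$.

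Take $p=80$. By \eqref{eq:key}, $\|\xi_s\|_p\le2(\|z\|_p+C/10)=O(C\sqrt d)$. Since $\sum_{j\ge0}\rho^{2j}\le k/\eta$, Fact~\ref{f:burk} gives, for each fixed $t$,
\[
\|W_t\|_p=O\big(C\sqrt{\eta kd}\big)=O(CN^{-1/8}).
\]
By Markov's inequality, $\Pr[\|W_t\|>C/40]=O(N^{-10})$. Now sum over $t\le N$ and use $N\ge K$.
\end{proof}

\section{Initialization for Streaming $k$-means}\label{sec:init}
We first show that the PCA step nearly preserves the means, and then cluster the seeds by distance. Assume the hypotheses of Theorem~\ref{thm:init} and put $\delta=k^{-a}/5$.

\begin{lemma}\label{lem:pca}
With probability at least $1-3\delta$, the final $U$ satisfies $\max_i\|\tm i-UU^\top\tm i\|=O(k^{1/4})$.
\end{lemma}

\begin{proof}
Let $M=\E xx^\top=I+\frac1k\sum_i\tm i(\tm i)^\top$ and $\varepsilon=1/(3L\sqrt k)$. Since $M\succeq I$ and $\|M^{-1/2}\tm i\|^2\le k$, Fact~\ref{f:cov} applies to $y=M^{-1/2}x$ with $\kappa^2=O(k)$. Take $s=\log(2L/\delta)=O(d)$. Then with probability at least $1-\delta$,
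\begin{equation}\label{eq:spec}
e^{-\varepsilon}M\preceq S_\ell\preceq e^{\varepsilon}M\qquad(1\le\ell\le L),
\end{equation}
provided $B$ exceeds a constant times $k^2d/\varepsilon^2$. This holds because $LB\ge N_0/2\ge Kk^3d^3/2$, while $Lk^2d/\varepsilon^2=O(k^{9/2}d\log^3d)=O(k^3d^3)$.

Fix samples satisfying \eqref{eq:spec} and let $\Pi=S_1\cdots S_L$. The matrices $U$ and $\Pi^\top G$ have the same column span. So any unit vector $w$ orthogonal to $U$ satisfies $G^\top\Pi w=0$. We bound $\|\Pi w\|$ from both sides.

\emph{Lower bound.} Let $r(v)=v^\top Mv/\|v\|^2$. For $S\succ0$, Cauchy--Schwarz shows that $v^\top S^{j+1}v/v^\top S^jv$ is nondecreasing in $j$. With \eqref{eq:spec}, this gives $\|S_\ell v\|\ge e^{-\varepsilon}r(v)\|v\|$ and $r(S_\ell v)\ge e^{-2\varepsilon}r(v)$. Applying the factors of $\Pi$ one at a time,
\[
\|\Pi w\|\ge\prod_{j=1}^Le^{-(2j-1)\varepsilon}r(w)=\big(e^{-\varepsilon L}r(w)\big)^L .
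\]

\emph{Upper bound.} Inverting \eqref{eq:spec} and using $M^{-1}\preceq I$ gives $\|S_\ell^{-1}-M^{-1}\|\le e^\varepsilon-1$, however large the means are. Expanding the product, $\|\Pi^{-1}-M^{-L}\|\le e^{\varepsilon L}-1<1/2$. As $M$ is the identity on a subspace of dimension $d-k$, at most $k$ singular values of $\Pi$ exceed $2$. Thus $\Pi w=Fc+f$ with $\|f\|\le2$, where $F\in\R^{d\times k}$ holds the top $k$ left singular vectors of $\Pi$. Put $H=G^\top F$. The equation $G^\top\Pi w=0$ becomes $Hc=-G^\top f$.

Since $F$ does not depend on $G$, the matrix $H$ is a standard $k\times k$ Gaussian matrix. The norm of the $i$-th row of $H^{-1}$ is the reciprocal of the distance from the $i$-th column of $H$ to the span of the others. That distance has law $|\mathcal N(0,1)|$, so it is below $\delta/k$ with probability at most $\delta/k$. Also $\E\|G\|\le d$. So with probability at least $1-2\delta$ we have $\|H^{-1}\|\le k^{3/2}/\delta$ and $\|G\|\le d/\delta$. Then, for all $w$ as above,
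\[
\|\Pi w\|\le2\|H^{-1}\|\|G\|+2\le4d^3/\delta^2 .
\]

The two bounds give $\log r(w)\le\varepsilon L+\log(4d^3/\delta^2)/L=O(k^{-1/2})$. Therefore $\langle w,\tm i\rangle^2\le k(r(w)-1)=O(\sqrt k)$ for every unit $w$ orthogonal to $U$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
Fix $U$ as in Lemma~\ref{lem:pca}, so that $\|\tm i-UU^\top\tm i\|\le C/120$ for all $i$. By Chernoff's bound, each label $i$ occurs $n_i\ge\sqrt k$ times among the seeds, except with probability $ke^{-K\sqrt k/8}\le\delta$. Fix such labels. Put $s=\log(4m^2/\delta)$ and $u=\sqrt{ks}+s$. Then $u=O(\log K)\sqrt{k\log k}\le10^{-5}C^2$.

The difference of two projected seeds is $\Delta+\sqrt2g$ with $g\sim\mathcal N(0,I_k)$. Here $\Delta=0$ if their labels agree, and $\|\Delta\|\ge C/2$ otherwise. The average of the projected seeds with label $i$ is $U^\top\tm i+g_i/\sqrt{n_i}$ with $g_i\sim\mathcal N(0,I_k)$. By Fact~\ref{f:chi} and the Gaussian tail bound, except with probability $4m^2e^{-s}=\delta$, all pairs and all labels satisfy
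\[
\big|\|g\|^2-k\big|\le2u,\qquad\langle\Delta,g\rangle\ge-\sqrt{2s}\,\|\Delta\|,\qquad\|g_i\|^2\le k+2u .
\]
Squared distances within a label are then at most $2k+4u$. Between labels they are at least
\[
2k-4u+\|\Delta\|^2-4\sqrt s\,\|\Delta\|\ge2k-4u+C^2/8-8s>2k+4u .
\]
So the $k$ components are exactly the label classes. Finally $\|g_i\|^2/n_i\le\sqrt k+2u\le3u$, whence $\|\mu_i^0-\tm i\|\le C/120+\sqrt{3u}\le C/60$. The failure probabilities add up to at most $5\delta=k^{-a}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Its conditioning can be removed by the median rule of Nemirovski and Yudin; see~\cite[Section 3.2]{HS}.

\begin{corollary}\label{cor}
Let $C\ge K(k\log k)^{1/4}$ and $N\ge K'k^3d^3\log d$, where the constant $K'$ is large in terms of $K$. Run {\sf InitAlg} independently on $R=\lceil64\log N\rceil$ segments of length $\lfloor N/(2R)\rfloor$. In the distance $\min_\pi\max_i\|\mu_i-\mu'_{\pi(i)}\|$, where $\pi$ ranges over permutations, choose the output at the center of the smallest ball containing more than half of the outputs. From it, run the updates of Algorithm~\ref{alg:stream} with $\lceil N/2\rceil$ in place of $N$. The final centers, optimally numbered, satisfy \eqref{eq:rkj} with no conditioning.
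\end{corollary}

\begin{proof}
Each segment has at least $Kk^3d^3$ samples, so each run succeeds with probability at least $3/4$. By Hoeffding's bound, more than half succeed except with probability $e^{-R/8}\le N^{-8}$. In that case the chosen ball has radius at most $2C/60$ and contains a successful output. Its center is then within $C/20$ of the true means, and Theorem~\ref{thm:update} applies. In every case the initial centers are projected averages of samples, so all centers have norm at most $D+Z$, with $Z$ the largest of the $N$ noise norms. Hence \eqref{eq:crude} bounds the contribution of the failure event.
\end{proof}

\noindent{\bf Remark.}
The larger seed set need not be stored. It suffices to cluster the first $O(k\log k)$ seeds, which contain every label with probability $1-k^{-a}$, and to add each later seed to the running average of its nearest stored seed's component. The distance gap above shows that the output is the same. Since $S_\ell U$ can be accumulated without forming $S_\ell$, Algorithm~\ref{alg:stream} keeps the $O(dk\log k)$ space bound of~\cite{RKJ}.

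\section{Conclusions}
Near the true means, streaming $k$-means is a running average with the true labels, perturbed by a drift that is exponentially small in $C^2$. One estimate of this drift gives both the error bound and the fact that the centers stay near the means. As in~\cite{RKJ}, the updates need only separation of order $\sqrt{\log k}$. The larger separation in Theorem~\ref{thm:main} is needed only for the initialization.

\appendix
\section{Why the Corrections Are Needed}\label{app}
Nothing above depends on this appendix. The first two examples contradict \eqref{eq:rkj} as printed. The third contradicts the initialization guarantee \cite[Theorem 3]{RKJ} from which it is derived.

\medskip\noindent{\bf The conditioning.}
Take $k=d=3$ and means $0,2v,3v$, where $\|v\|=1$. Fix $N_0$ and $N$, and let $\sigma\to0$. With probability $3^{-N_0}$, all initialization samples come from the first component, so all three centers start at $o(1)$. The first sample from another component moves one center to within $o(1)$ of the segment $[2\eta v,3v]$. From then on, that center takes all samples of the last two components and none of the first. So two centers end at $o(1)$, and the expected error is at least $4\cdot3^{-N_0}-o(1)$ under any numbering. The right side of \eqref{eq:rkj} tends to $9N^{-\Omega(1)}$, which is smaller when $N$ is large.

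\medskip
In the next two examples $\sigma=1$, $k\to\infty$, $C=K(k\log k)^{1/4}$ with $K$ fixed, and the means are orthogonal with norm $C/\sqrt2$.

\medskip\noindent{\bf The number of seeds.}
Take $d=k$, $N=k^7$, and $m=O(k\log k)$ not divisible by $k$. Then $UU^\top=I$. With probability $1-o(1)$, the Gram matrix of the seeds is $kI+O(C^2)$ entrywise, so any average of $n$ seeds has norm $\sqrt{k/n}+O(C)$. However the seeds are split into $k$ groups, the smallest has size $O(\log k)$ and another is larger. The norm of the first group's center thus exceeds that of the second by $\Omega(\sqrt k/\log^{3/2}k)\gg C$.

The updates do not repair this. With probability $1-o(1)$, every later sample satisfies $\eta\|x\|^2\le1$ and $|\langle x,\mu\rangle|\le C\|\mu\|$ for each current center $\mu$. Then $\mu$ can be at least as near to $x$ as $\mu'$ only if $\|\mu\|\le\|\mu'\|+2C$. Also
\[
\|(1-\eta)\mu+\eta x\|^2\le(1-\eta)\|\mu\|^2+\eta(C^2+1),
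\]
so no norm ever exceeds the larger of its initial value and $2C$. The center of the smallest group therefore never moves. The final squared error is $\Omega(k/\log k)$ with probability $1-o(1)$, while the right side of \eqref{eq:rkj} is $O(C^2)$.

\medskip\noindent{\bf The block length.}
Take $d=2k$ and $B=\Theta(d\log d)$, with constants independent of $k$. Consider one block, with matrix $S$, and let $S'$ be the average of $zz^\top$ over it. Let $P$, $P^+$ and $P'$ project onto the spans of $U$, $SU$ and $S'U$. With probability $1-O(1/k)$, each label occurs $O(B/k)$ times, $\|S'-I\|=o(1)$, and $\|(I-P)S'U\|_F^2=\Theta(k^2/B)$. The last estimate holds because, given the vectors $U^\top z$, the $k$ rows of $S'U$ in a basis of $U^\perp$ are independent $\mathcal N(0,U^\top S'U/B)$. On this event $\|S-S'\|=O(C/\sqrt k)$, so $\|P^+-P'\|=O(k^{-1/5})$.

By rotation invariance, $\E[P'\mid U]=(1-\alpha)P+\alpha(I-P)$ for a number $\alpha$ independent of $U$. The Frobenius estimate gives $\alpha=\Theta(1/\log k)$. Hence
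\[
\E P^+-I/2=(1-2\alpha)(\E P-I/2)+O(k^{-1/5}).
\]
Initially $\E P=I/2$, so $\E P=I/2+o(1)$ after any number of blocks. Thus $\|(I-P)\tm1\|^2$, which is at most $C^2/2$, has mean $(1+o(1))C^2/4$. For large $k$, with probability at least $0.49$, no point in the span of $U$ lies within $C/20$ of $\tm1$.

\end{document}
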